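# Intrinsic Dimension and Absolute Continuity: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling from the prior is possible only if the posterior has a density with respect to the prior. For linear Gaussian inverse problems in Hilbert space, Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart showed that this happens exactly when the intrinsic dimension is finite. This note derives their theorem from one Gaussian integral and one variance bound. The proof uses neither the Feldman–Hájek theorem nor Kakutani's theorem, and it never computes the posterior mean or covariance. It also shows that the original hypothesis of a countable spectrum is unnecessary.

## 1. Introduction

### 1.1 Purpose

The aim of this note is to give a short proof of the central theorem of [1], Theorem 3.8 there. The theorem concerns the recovery of $u$ from

$$y=Ku+\eta,\qquad u\sim \pi=N(0,\Sigma),\qquad \eta\sim \mathbb P_\eta=N(0,\Gamma), \tag{1.1}$$

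where $u$ and $\eta$ are independent and may both be infinite dimensional. It characterizes absolute continuity of the posterior with respect to the prior by the finiteness of a trace $\tau$, called the intrinsic dimension.

The harder direction is the necessity of $\tau<\infty$. We obtain it by asking whether the data can tell the true unknown from an independent prior draw. Take the inner product of the first $d$ whitened coordinates of $Ku$ and $y$. Its mean is a partial trace $\tau_d$ if $u$ generated the data, and is zero if $u$ is an independent draw. In both cases its standard deviation is $O(\sqrt{\tau_d})$. If $\tau_d\to\infty$, the two cases can therefore be distinguished without error, and this says that posterior and prior are mutually singular.

### 1.2 Organization and Main Contributions

Section 2 states the results and compares the argument with earlier ones, and section 3 concludes. All proofs are in the Supplementary Material, section 4. The contributions are as follows.

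- Theorem 2.2 contains the whole of [1, Theorem 3.8], with an elementary proof. The operators $K,\Sigma,\Gamma$ need not commute, and the covariances need not be trace class.
- The proof dispenses with two suppositions made in [1]: a countable spectrum (Assumption 3.4 there) and the validity of the Gaussian conditioning formulae in Hilbert space (Remark 3.3 there).
- The variance bound that gives singularity when $\tau=\infty$ also gives all moments of the importance weights when $\tau<\infty$ (Proposition 2.4).

### 1.3 Literature Review

The proof in [1] goes through the equivalence theorem for Gaussian measures of Feldman [5] and Hájek [7]; see [16] for a shorter route to their dichotomy. The simplest subsequent treatment known to us, and the closest earlier work, is that of Sanz-Alonso and Wang [15, Corollary 3.8]. They take $K,\Sigma,\Gamma$ diagonal and apply the Hellinger-integral criterion for product measures, which is due to Kakutani [10]. Kasanický and Mandel [12] study a different question, the validity of Bayes' formula for every data vector in the underlying Hilbert space. The general sampling error bound [1, Theorem 2.1] already has a short proof [14, Theorem 3.5] and is not revisited here.

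The devices used below are classical, and the contribution lies in applying them so as to bypass the general theory. Separating Gaussian measures by the mean and variance of a quadratic statistic goes back to early work on the dichotomy [7], [8, Chapter III]. Comparing a Gaussian joint law with the product of its marginals is standard in information theory, where closely related trace conditions appear [2], [3]. The link between that comparison and Bayes' theorem is set out in [13]. Sums of inner products are a familiar test for correlation; see for instance [9]. Identifying a shifted Gaussian measure by its transform is the textbook proof of the Cameron–Martin formula [4, Section 2.4].

### 1.4 Notation

Throughout, $\mathcal H$ is a real separable Hilbert space. We index its bases by $\mathbb N$; in finite dimensions the sums simply terminate. Traces of nonnegative operators take values in $[0,\infty]$, and $\pi(\phi)=\int\phi\,d\pi$.

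We write $\nu$ for the law of $(u,y)$ in (1.1) and $\nu_y$ for the law of $y$. The posterior is a probability kernel $y\mapsto\mu^y$ satisfying

$$\nu(du,dy)=\mu^y(du)\,\nu_y(dy). \tag{1.2}$$

## 2. Absolute Continuity in Inverse Problems

Subsection 2.1 fixes the model, subsection 2.2 states the results, and subsection 2.3 discusses what has been simplified.

### 2.1 General Setting

The setting is that of [1]. The operators $K,\Sigma,\Gamma$ are bounded on $\mathcal H$, and $\Sigma,\Gamma$ are self-adjoint and positive definite. The unknown takes values in an arbitrary space $\mathcal X$ of full prior measure. The noise $\eta$ and the signal $Ku\sim N(0,K\Sigma K^*)$ take values in a separable Hilbert space $\mathcal Y$, in which $\mathcal H$ is continuously and densely embedded.

**Assumption 2.1.** *The operator $S=\Gamma^{-1/2}K\Sigma^{1/2}$, or equivalently $A=S^*S$, is bounded on $\mathcal H$.*

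The two intrinsic dimensions of [1] are

$$\tau=\operatorname{Tr}(A),\qquad \mathsf{efd}=\operatorname{Tr}\big((I+A)^{-1}A\big).$$

As in [1], we whiten the noise. Let $z$, $x$ and $\xi$ be the coordinate sequences of $\Gamma^{-1/2}y$, $\Gamma^{-1/2}Ku$ and $\Gamma^{-1/2}\eta$ in an orthonormal basis $(e_j)$ of $\mathcal H$. Subsection 4.1 spells out this routine construction. Then (1.1) reads

$$z_j=x_j+\xi_j,\qquad \mathbb E[x_ix_j]=\langle S^*e_i,S^*e_j\rangle, \tag{2.1}$$

where $x=x(u)$ is a centred Gaussian sequence and the $\xi_j$ are i.i.d. $N(0,1)$, independent of $u$. The coordinates $z=z(y)$ generate the Borel $\sigma$-algebra of $\mathcal Y$. The condition $\Gamma^{-1/2}Ku\in\mathcal H$ is the same as $x\in\ell^2$, and the two norms then agree.

Everything below is built from the statistic

$$T_d(u,y)=\sum_{j\le d}x_jz_j .$$

The pairing $\langle\Gamma^{-1/2}y,\Gamma^{-1/2}Ku\rangle$ has its usual meaning as the series $\lim_d T_d$. The likelihood is

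$$g(u;y)=\exp\Big(-\tfrac12\|\Gamma^{-1/2}Ku\|^2+\big\langle\Gamma^{-1/2}y,\Gamma^{-1/2}Ku\big\rangle\Big). \tag{2.2}$$

We set $g=0$ where $x\notin\ell^2$ or the series diverges, so that $g$ is finite and jointly measurable.

### 2.2 Intrinsic Dimension and Absolute Continuity

**Theorem 2.2.** *Under Assumption 2.1, these four conditions are equivalent:*

*(i) $\mathsf{efd}<\infty$;*

*(ii) $\tau<\infty$;*

*(iii) $\Gamma^{-1/2}Ku\in\mathcal H$ for $\pi$-almost every $u$;*

*(iv) the posterior exists on $\mathcal X$ and, for $\nu_y$-almost every $y$, it is absolutely continuous with respect to $\pi$, with*

$$\frac{d\mu^y}{d\pi}(u)=\frac{g(u;y)}{\pi\big(g(\cdot\,;y)\big)},\qquad 0<\pi\big(g(\cdot\,;y)\big)<\infty .$$

*If they fail, then $\mu^y$ and $\pi$ are mutually singular for $\nu_y$-almost every $y$.*

By the last assertion, absolute continuity alone implies (i)–(iii), whatever the form of the density.

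**Remark 2.3.** The statement in [1] displays a factor $\frac12$ in front of the pairing in (2.2). This is a misprint: the finite dimensional formula there, and the Cameron–Martin formula used in the proof there, both agree with (2.2).

The mean square error of importance sampling with $N$ particles, for test functions bounded by one, is at most $4\rho/N$, where $\rho=\pi(g^2)/\pi(g)^2$ [1, Theorem 2.1]. The next result recovers the finiteness of $\rho$ noted in [1, Remark 3.9].

**Proposition 2.4.** *Suppose that (i)–(iv) hold. Then $0<g<\infty$ holds $\nu$-almost surely. For $\nu_y$-almost every $y$ we have $\pi\big(g(\cdot\,;y)^p\big)<\infty$ for all $p>0$, and in particular $\rho<\infty$.*

**Remark 2.5.** The filtering results [1, Theorems 4.2 and 4.3] are special cases of Theorem 2.2. In the notation of that paper, take $(\Sigma,K,\Gamma)=(MPM^*+Q,\,H,\,R)$ for the standard proposal and $(\Sigma,K,\Gamma)=(P,\,HM,\,R+HQH^*)$ for the optimal one.

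### 2.3 Discussion and Connection to Literature

We prove (i)⇔(ii) and then the cycle (ii)⇒(iii)⇒(iv)⇒(ii). The steps (i)⇔(ii) and (ii)⇒(iii) are immediate and are essentially as in [1].

The step (iii)⇒(iv) keeps the outline of [1], which cites the Cameron–Martin theorem, checks that the normalizing constant is positive, and applies a conditioning lemma from [6]. Here the density is verified in one line. Positivity needs no separate argument, because the normalizing constant is itself the density of $\nu_y$.

The main simplification is in (iv)⇒(ii). The argument in [1] has four ingredients:

1. the formula for the posterior mean in Hilbert space;
2. the Feldman–Hájek theorem, which places that mean in the Cameron–Martin space;
3. a converse convergence theorem for Gaussian series, which turns this into a trace condition;
4. trace identities, which convert that condition into $\tau<\infty$.

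All four are replaced by the variance bound (4.3) for a finite sum of independent terms. Since the implications form a cycle, the third ingredient is not needed for (iii)⇒(ii) either.

The argument in [15] requires prior and posterior to be product measures. It evaluates their Hellinger integrals in closed form, averages over the data, analyses the resulting infinite product, and relies on the product-measure criterion, which is proved in an appendix. None of these steps occurs here. We diagonalize only a finite covariance matrix, which is why no hypothesis on the spectrum of $A$ is needed.

## 3. Conclusions

Both sides of the dichotomy are governed by the inner product $T_d$ of signal and data. When the intrinsic dimension is finite, $T_d$ converges and supplies the exponent of the posterior density. When it is infinite, $T_d/\tau_d$ has different limits under posterior and prior. The proof of (iii)⇒(iv) uses neither the Gaussian form of the prior nor the linearity of $K$, so that implication holds for general forward models with additive Gaussian noise.

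## 4. Supplementary Material

Apart from basic integration theory, we use two textbook facts from probability [11].

- **(F1)** A series of independent centred random variables with summable variances converges almost surely. In particular, if $h\in\ell^2$ and the $\xi_j$ are i.i.d. $N(0,1)$, then $\sum_jh_j\xi_j$ converges almost surely and has law $N(0,\|h\|^2)$.
- **(F2)** A probability measure on $\mathbb R^n$ whose moment generating function is everywhere finite is determined by that function.

### 4.1 Details of the Setting

This subsection only makes the notation $\Gamma^{-1/2}y$ precise. A reader who takes (2.1) as the model may skip it.

Restriction to $\mathcal H$ identifies $\mathcal Y^*$ with a dense subspace of $\mathcal H$. To say that a random element $v$ of $\mathcal Y$ has law $N(0,C)$ means that $f(v)\sim N(0,\langle f,Cf\rangle)$ for every $f\in\mathcal Y^*$.

Apply Gram–Schmidt, in the inner product $\langle f,\Gamma f'\rangle$, to a dense sequence in $\mathcal Y^*$. The resulting functionals $f_j$ have dense span in $\mathcal Y^*$, so they separate the points of $\mathcal Y$ and generate its Borel $\sigma$-algebra. Since $\Gamma^{1/2}$ has dense range, the vectors $e_j=\Gamma^{1/2}f_j$ form an orthonormal basis of $\mathcal H$. Put

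$$z_j=f_j(y),\qquad x_j=f_j(Ku),\qquad \xi_j=f_j(\eta).$$

Then (2.1) holds, because $K\Sigma K^*=\Gamma^{1/2}SS^*\Gamma^{1/2}$. Finally, for $h\in\mathcal H$ we have $Ku=\Gamma^{1/2}h$ if and only if $x_j=\langle e_j,h\rangle$ for all $j$. Thus $\Gamma^{-1/2}Ku\in\mathcal H$ if and only if $x\in\ell^2$, with equal norms.

### 4.2 Proof of Theorem 2.2

By (2.1) and Parseval's identity,

$$\tau_d:=\sum_{j\le d}\mathbb E\,x_j^2=\sum_{j\le d}\|S^*e_j\|^2\ \uparrow\ \sum_{i,j}\langle Se_i,e_j\rangle^2=\tau . \tag{4.1}$$

**(i)⇔(ii).** Take traces in the operator inequalities $(1+\|A\|)^{-1}A\le(I+A)^{-1}A\le A$.

**(ii)⇒(iii).** By (4.1), $\mathbb E\|x\|^2=\tau<\infty$, so $x\in\ell^2$ almost surely.

**(iii)⇒(iv).** Fix $u$ with $x\in\ell^2$. Under $\mathbb P_\eta(dy)$ the $z_j$ are i.i.d. $N(0,1)$. Hence (F1) gives, for every finitely supported sequence $t$,

$$\int e^{\sum_j t_jz_j}\,g(u;y)\,\mathbb P_\eta(dy)=e^{\frac12\|t+x\|^2-\frac12\|x\|^2}=e^{\langle t,x\rangle+\frac12\|t\|^2}.$$

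Taking $t=0$ shows that $g(u;y)\,\mathbb P_\eta(dy)$ is a probability measure. The right side is the moment generating function of $x+\xi$, so by (F2) this measure is the law of $Ku+\eta$. By (iii) this holds for $\pi$-almost every $u$, and therefore

$$\nu(du,dy)=g(u;y)\,\pi(du)\,\mathbb P_\eta(dy). \tag{4.2}$$

Integrating out $u$ gives $\nu_y(dy)=Z(y)\,\mathbb P_\eta(dy)$, where $Z(y)=\pi\big(g(\cdot\,;y)\big)$. A probability density is almost surely positive and finite under the measure it defines, so $0<Z<\infty$ holds $\nu_y$-almost surely. Thus (4.2) can be written as

$$\nu(du,dy)=\frac{g(u;y)}{Z(y)}\,\pi(du)\,\nu_y(dy).$$

In view of (1.2), this is (iv).

**(iv)⇒(ii).** We compare $T_d$ under $\nu$ and under $\nu'=\pi\otimes\nu_y$. Fix $d$. By (2.1), the covariance matrix of $(x_1,\dots,x_d)$ is a principal block of $SS^*$. Its eigenvalues $\lambda_1,\dots,\lambda_d$ therefore lie in $[0,\|A\|]$, and they sum to $\tau_d$. An orthogonal change of coordinates in $\mathbb R^d$ alters neither $T_d$ nor the law of $(\xi_1,\dots,\xi_d)$. So, in computing the moments of $T_d$, we may take this matrix to be diagonal.

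Under either measure the pairs $(x_j,z_j)$, $j\le d$, are then independent of one another, with $x_j\sim N(0,\lambda_j)$ and $z_j\sim N(0,1+\lambda_j)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,(x_jz_j)^2\le\big(\mathbb E\,x_j^4\ \mathbb E\,z_j^4\big)^{1/2}=3\lambda_j(1+\lambda_j).$$

The mean of $x_jz_j$ is $\lambda_j$ under $\nu$ and $0$ under $\nu'$. Summing over $j$,

$$\mathbb E_\nu T_d=\tau_d,\qquad \mathbb E_{\nu'}T_d=0,\qquad \operatorname{Var}_\nu T_d,\ \operatorname{Var}_{\nu'}T_d\ \le\ 3(1+\|A\|)\,\tau_d. \tag{4.3}$$

Now suppose that $\tau=\infty$. By (4.1) and (4.3), $T_d/\tau_d$ tends to $1$ in $L^2(\nu)$ and to $0$ in $L^2(\nu')$. Choose a subsequence $(d_k)$ along which both limits hold almost surely, and let

$$F_y=\{u:\ T_{d_k}(u,y)/\tau_{d_k}\to1\}.$$

By (1.2) and the definition of $\nu'$,

$$\int\mu^y(F_y)\,\nu_y(dy)=1,\qquad\int\pi(F_y)\,\nu_y(dy)=0.$$

Hence $\mu^y(F_y)=1$ and $\pi(F_y)=0$ for $\nu_y$-almost every $y$. Posterior and prior are thus mutually singular, and (iv) fails. This proves the implication and the last assertion of the theorem. ∎

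### 4.3 Proof of Proposition 2.4

The function $g$ is finite by definition, and it is positive $\nu$-almost surely by (4.2).

For fixed $y$, the variable $T_d(\cdot,y)$ is a centred Gaussian under $\pi$; call its variance $V_d(y)$. The bound (4.3) holds whatever the value of $\tau$, and gives

$$\int V_d\,d\nu_y=\mathbb E_{\nu'}T_d^2\le3(1+\|A\|)\,\tau<\infty .$$

By Fatou's lemma, $V(y)=\liminf_dV_d(y)$ is finite for $\nu_y$-almost every $y$. Since $g\le\liminf_d e^{T_d}$ everywhere, a second use of Fatou's lemma gives, for such $y$ and all $p>0$,

$$\pi\big(g(\cdot\,;y)^p\big)\le\liminf_d\pi\big(e^{pT_d(\cdot,y)}\big)=e^{p^2V(y)/2}<\infty .$$

As $\pi\big(g(\cdot\,;y)\big)>0$ by (iv), it follows that $\rho<\infty$. ∎
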